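\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumitem,algorithm}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\xo}{x^\circ}
\newcommand{\tl}{\underline{\tau}}
\newcommand{\tu}{\bar\tau}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{AsyRPA: Optimal Adaptive Rates for Asynchronous Convex Optimization Over Digraphs With Unbounded Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of an average of nonsmooth convex functions over a strongly connected digraph whose anonymous nodes update at uneven rates and exchange delayed messages. The AsySPA of Zhang and You solves this problem exactly when delays and subgradients are bounded, with error constants that are exponential in the network size and in the delay. We present an asynchronous restarted push algorithm (AsyRPA) for the same model. It needs neither bound, and each node knows only its out-degree. If the delays at time $t$ are $O(t^\delta)$ with $\delta<1/2$, then all nodes converge to the minimizer of least norm. Under a local H\"older error bound with any unknown exponent $\theta\in(0,1)$, the objective error is $O(t^{-1/(2-2\theta)})$, and the leading constant does not depend on the number of nodes, the digraph or the delays. For $\theta=1$ and bounded delays, the convergence is linear. Lower bounds for linear-span methods show that the exponent $1/(2-2\theta)$ is optimal, and that it is unattainable if $\delta>1/2$.
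\end{abstract}

\section{Introduction}
A group of nodes, joined by one-way links, is to minimize the average of convex functions, each of which is known to one node. The nodes have no identifiers and no common clock. They work at different speeds, and their messages arrive late. Zhang and You \cite{zy} showed that this problem can be solved exactly by an asynchronous subgradient-push algorithm (AsySPA), and that a H\"older error bound speeds up the convergence. This paper determines the optimal rate under such a bound, attains it without knowing the bound, and identifies how fast the delays may grow before the rate is lost.

\subsection{Computation versus communication}
In the AsySPA, every subgradient is computed at a point that differs from the network average. For a nonsmooth objective this difference enters the error to first order, so the mixing time of the network multiplies the leading term. It need not do so. A general nonsmooth problem requires of order $T$ local subgradients, but only of order $\sqrt T$ exchanges, to reach accuracy $1/\sqrt T$ \cite{as,scaman,llz}. This suggests that delays of order almost $\sqrt T$ should be harmless.

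The difficulty is that the nodes know neither the delays nor the growth of the objective. They must find the right stepsize from infrequent, inexact averages, and the search may cost only a constant factor.

\subsection{Literature review}
Push-sum \cite{kempe} was combined with subgradient steps in \cite{no}. A direct asynchronous implementation is biased when update rates are uneven \cite{ar}, and the AsySPA removes the bias with a shared counter. Linear rates for asynchronous digraphs were obtained in \cite{tian,appg}, and a network-independent leading term for stochastic problems in \cite{sop}. These three works assume smooth objectives and bounded delays. The methods of \cite{wu} tolerate arbitrary delays on undirected graphs, but their limits are in general only approximate minimizers. Optimal methods for nonsmooth problems on networks are given in \cite{scaman,llz,kov}. They are synchronous, are tuned with problem and network parameters, and do not adapt to an error bound.

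On a single processor, the rate $T^{-1/(2-2\theta)}$ goes back to \cite{nn}, and the linear rate for sharp minima to Shor and Goffin \cite{goffin}. The schemes of \cite{yl,jm} obtain such rates from partial knowledge of the parameters. The restart scheme of \cite{rg} needs no such knowledge but loses a logarithmic factor, which \cite{wg} removes in sublinear regimes. The bundle method of \cite{jtz} is optimal and parameter-free for $\theta\le1/2$. These methods query the whole objective at every step. On a network, each such query costs an averaging, so the mixing time and the delay multiply the complexity. We know of no earlier asynchronous method with the guarantees proved here.

\subsection{The paper contribution and organization}
Our main results, Theorems~\ref{th:exact} and~\ref{th:rate}, improve Theorems~3 and~4 of \cite{zy} as follows. They concern a new algorithm in the same model, not the unmodified AsySPA.

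Firstly, exact convergence holds for all finite convex functions and for delays that grow like $t^\delta$ with $\delta<1/2$.

Secondly, the bound $O(t^{-2\theta})$ on the squared distance to the solution set, stated in \cite{zy} for $\theta\ge1/2$, becomes $O(t^{-\theta/(1-\theta)})$ for every $\theta\in(0,1)$. It becomes geometric for $\theta=1$ and bounded delays. One algorithm achieves all these rates.

Thirdly, for $\theta<1$ the leading constant no longer involves the size of the network, its topology or its delays.

Finally, Theorem~\ref{th:lower} shows that neither the exponent of the rate nor the threshold $1/2$ for the delays can be improved by linear-span methods.

Several ingredients are known. The counter is a variant of those in \cite{lamport,zy}, and emulating synchrony with ever longer rounds is due to \cite{dls}. Our runs are an inexact ADMM \cite{eb} with local subgradient steps, in the spirit of \cite{scaman,llz}. The local routine is a dual conditional gradient method \cite{jaggi,bach}. The limit point is selected by Halpern's iteration \cite{halpern}, and the last phase uses geometric stepsizes \cite{goffin}. The dilation step of Section~\ref{sec:alg} is inspired by the monotonicity of ``descent-slowness'' in \cite{jtz} and by the displacement tests of \cite{ch}. Unlike a level method, it needs only a polylogarithmic number of aggregated answers and no function values.

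Section~\ref{sec:form} states the problem and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:agree} treats agreement among the nodes, and Section~\ref{sec:gen} analyzes runs and dilations. The main results are proved in Section~\ref{sec:main} and the lower bounds in Section~\ref{sec:lower}.

\textbf{Notation}: $\|\cdot\|$ is the Euclidean norm, $(z)_+=\max\{z,0\}$, and $\nabla f_i(x)$ is the subgradient returned by the oracle of node $i$. The mean of vectors $h_1,\dots,h_n$ held by the nodes is $\bar h$.

\section{Problem Formulation}\label{sec:form}
\subsection{The distributed optimization problem}
The $n$ nodes of a digraph $\cG$ are to minimize
\[
f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\bR^m .
\]
Node $i$ can compute subgradients of $f_i$. It knows the number $d_i$ of its out-neighbors, itself included. At an \emph{activation} it reads the messages that have arrived, makes at most one oracle call, and broadcasts one message.

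\begin{assum}\label{a1}
The digraph $\cG$ is strongly connected, each $f_i:\bR^m\to\bR$ is convex, and the set $\cX^\star$ of minimizers of $f$ is nonempty.
\end{assum}

Let $f^\star=\min f$ and $\Delta(x)=f(x)-f^\star$, and let $d(x)$ be the distance from $x$ to $\cX^\star$. Let $\xo$ be the minimizer of least norm, and put
\[
R=\|\xo\|,\qquad \cB=\{x:\|x-\xo\|<R+1\}.
\]
Let $c\ge1$ bound the norms of the subgradients of all $f_i$ on $\cB$. Such a $c$ always exists. Projection onto $\cX^\star$ is nonexpansive and fixes $\xo$, so it maps $\cB$ into $\cB$.

\begin{assum}[Activations]\label{a2}
Each node is first activated by time $\tu$, and its consecutive activations are between $\tl>0$ and $\tu$ apart. We write $\kappa=\tu/\tl$.
\end{assum}

\begin{assum}[Growing delays]\label{a3}
There are $\tau\ge0$ and $\delta\in[0,1/2)$ such that a message sent at time $t$ arrives by time $t+\tau(1+t)^\delta$.
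\end{assum}

The next assumption is used only for the faster rates.

\begin{assum}[Local H\"older error bound]\label{a4}
There are $\mu>0$ and $\theta\in(0,1]$ such that $\Delta(x)\ge\mu\,d(x)^{1/\theta}$ for all $x\in\cB$.
\end{assum}

\subsection{The guarantees of the AsySPA}
Zhang and You assume that $\delta=0$ and that the subgradients are bounded on the whole space. They count time by the number $k$ of activation instants, which is of the same order as $t$ under Assumption~\ref{a2}. Their Theorem~3 gives convergence to a common minimizer for square-summable, nonsummable stepsizes. For stepsizes $k^{-\alpha}$ with $\alpha\in[1/2,1]$, their Theorem~4 gives a best objective error $O(\ln k/\sqrt k)$ at $\alpha=1/2$. It also gives $d^2=O(k^{-2\theta\alpha})$ under a global error bound with $\theta\ge1/2$. The constants contain $n^{nb}$, where $b$ grows linearly with the delay bound.

\section{The AsyRPA}\label{sec:alg}
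\subsection{Clock, slots and averaging}
Node $i$ keeps an integer \emph{clock} $l_i$, initially $0$, and includes it in every broadcast. At an activation it replaces $l_i$ by the maximum of $l_i+1$ and the clocks it has just read.

The clock axis is divided into consecutive intervals, called \emph{slots}, by a schedule that depends on no data. A node \emph{opens} a slot at its first activation with a clock in the slot. It \emph{closes} the slot at its first activation with a clock beyond it, before it opens the next one. In a communication slot, the node broadcasts a tagged message on opening. On closing, it uses the messages with this tag that it has read. Later ones are dropped. Thus no node ever waits for a message. There are three operations.

\emph{Averaging.} Node $i$ starts from the pair (input, $1$). In each slot it keeps the fraction $1/d_i$ of its pair, broadcasts the same fraction, and adds the pairs it receives. The result is the first component divided by the second.

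\emph{Agreement.} In each slot, a node broadcasts its vector and then keeps the lexicographically largest vector it has seen.

\emph{Local$(y,\eta)$.} This occupies one slot. With one oracle call per activation, node $i$ computes $g_1=\nabla f_i(y)$ and
\[
g_{j+1}=g_j+\tfrac4{j+3}\big(\nabla f_i(y-\eta g_j)-g_j\big).
\]
On closing, it returns the average of the computed $g_j$ with weights proportional to $j+2$. Fast nodes simply make more steps than slow ones.

A node whose clock jumps over a slot sends and computes nothing in it. If it misses a whole operation, the result is its own input, or $0$ in the case of Local.

\subsection{Runs, dilations and cycles}
The schedule consists of cycles $r=1,2,\dots$. Fix any nondecreasing integer sequence $\omega_r\to\infty$ with $1\le\omega_r\le r$. It may grow arbitrarily slowly. In cycle $r$ we write $\omega=\omega_r$ and
\begin{gather*}
N=2^r,\qquad L=\lceil N/r^9\rceil,\qquad W=r^3L,\\
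\bar\rho=1/(r^6N),\qquad \sigma=2^{-r^2},\qquad\rho_0=\sigma\bar\rho .
\end{gather*}

Algorithm~\ref{alg:run} imitates $M$ centralized subgradient steps of size $\rho$ from $s$, but communicates only about $M/W$ times. Its outputs $p$ and $v$ play the roles of the average iterate and the last iterate.

\begin{algorithm}[!t]
\caption{Run$(s,\rho,M)$, at node $i$}\label{alg:run}
Each averaging or agreement uses $r^3$ slots of length $L$. Each call of Local uses one slot of length $W$.
\begin{enumerate}[leftmargin=*]
\item Set $E=\lceil M/W\rceil$, $\eta=\rho M/E$ and $h_i^0=H_i^0=0$.
\item For $e=1,\dots,E$: average the inputs $H_i^{e-1}+h_i^{e-1}$, with result $\xi_i$, and set
\begin{gather*}
h_i^e=\text{Local}\big(s-\eta(\xi_i-h_i^{e-1}),\eta\big),\\
H_i^e=H_i^{e-1}+h_i^e .
\end{gather*}
\item Average the inputs $(\frac1E\sum_{e=1}^EH_i^e,\,H_i^E)$, and apply agreement to the results to obtain $(\xi',\xi'')$.
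\item Return $p=s-\eta\xi'$ and $v=s-\eta\xi''$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:dil} searches for the stepsize. It stores the displacement from an anchor $a$ in units of the current stepsize. If a run enlarges this displacement too much, then the run has found a descent. The stepsize is then doubled while $w$ is kept, so the work done at smaller scales is not lost.

\begin{algorithm}[!t]
\caption{Dilate$(a,A,M)$}\label{alg:dil}
Slots for $2r^2$ runs are reserved; unused ones stay idle.
\begin{enumerate}[leftmargin=*]
\item Set $w=0$, $\rho=\rho_0$ and $p^-=a$.
\item Until $r^2$ runs have been accepted: compute $(p,v)=\text{Run}(a+\rho w,\rho,M)$ and $w'=(v-a)/\rho$.
\begin{itemize}[leftmargin=*]
\item If $\|w'\|^2\le\|w\|^2+AM$, \emph{accept} the run and set $w=w'$.
\item Otherwise \emph{reject} it. If $\rho=\bar\rho$, \emph{abort} and return $a$. If not, set $p^-=p$ and double $\rho$.
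\end{itemize}
\item Let $z$ be the mean of the points $p$ of the accepted runs. Return $(z+5p^-)/6$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:main} is the AsyRPA. Step~1 selects the limit, Step~2 adapts to the growth of $f$, and Step~3 exploits sharp minima. Each cycle starts afresh from the origin, so early cycles, whose slots may be too short, do no harm. The estimate of node $i$ at time $t$ is $\hat x_i(t)$, initially $0$. Every message consists of $O(m)$ numbers.

\begin{algorithm}[!t]
\caption{The AsyRPA, cycle $r$, at node $i$}\label{alg:main}
\begin{enumerate}[leftmargin=*]
\item Set $a=0$. For $j=1,\dots,\omega$, replace $a$ by the point $p$ of $\text{Run}\big((1-\frac1j)a,\frac1{\omega N},\lceil N^2/\omega\rceil\big)$. Then replace $a$ by the point $p$ of $\text{Run}(a,\bar\rho,N^2)$.
\item For $q=1,\dots,\lceil\log_2r\rceil$, and for each $q$ for $j=r^3,r^3-1,\dots,1$, set
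\[
a=\text{Dilate}\big(a,\,4^q,\,\lceil N^2/(rqj)^2\rceil\big).
\]
\item Set $x_i=a$ and $\alpha_1=\sigma$. For $j=1,\dots,N^2$, let $L_j=\lceil(N^2/j)^{1/3}\rceil$. Average the inputs $x_i-\alpha_j\nabla f_i(x_i)$ over $L_j$ slots of length $L_j$, call the result $x_i$, and set $\alpha_{j+1}=(1-\frac1{2L_j})\alpha_j$. (If the first slot is missed, the input is $x_i$.)
\item When the clock passes the end of the cycle, set $\hat x_i=x_i$.
\end{enumerate}
\end{algorithm}

\section{Agreement Among the Nodes}\label{sec:agree}
Assumptions~\ref{a1}--\ref{a3} are in force from now until the end of Section~\ref{sec:main}. ``For large $r$'' means for $r\ge r_0$, where $r_0$ depends only on $\cG,\tl,\tu,\tau,\delta,c$, an upper bound on $R$, the sequence $(\omega_r)$, and on $\theta,\mu$ when Assumption~\ref{a4} is used. The phrase ``for large $t$'' has the analogous meaning.

Call a slot $[l,l+\ell)$ with $l\ge1$ \emph{safe} if $\ell\tl\ge2nD$, where $D=\tu+\tau(1+\tu(l+\ell))^\delta$.

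\begin{lemma}\label{l:clock}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every node opens every safe slot. Before closing it, the node is activated at least $\ell/(2\kappa)$ times and reads all messages that its in-neighbors tagged with the slot.
\item For large $r$, all slots of Steps~1 and~2 of cycle $r$ are safe. If $\delta=0$, all slots longer than a constant are safe.
\item There is an absolute constant $C_0$ such that, for large $t$, $\hat x_i(t)$ comes from a cycle $r\le t$ with $N^2\ge t/(C_0\tu)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Let $t_l$ be the first time at which some clock is at least $l$. The first node to reach $l+1$ does so by incrementing the value $l$, which it took at its previous activation. Hence $t_{l+1}-t_l\ge\tl$. Every activation increases a clock, so $t_l\le l\tu$.

A message sent before $t_{l+\ell}$ is therefore read within time $D$. By strong connectivity, every clock is at least $l$ by time $t_l+(n-1)D$. The messages sent on opening are thus read by time $t_l+nD$. No node closes the slot before $t_l+\ell\tl\ge t_l+2nD$. Each node is therefore in the slot for time at least $\ell\tl/2$, starting with an activation, and this gives at least $\ell/(2\kappa)$ activations.

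(b), (c) A run occupies $2(E+1)W$ clock values, which is at most $6M$ when $M\ge W$. For large $r$, Step~1 thus has length $O(N^2)$. So has Step~2, because $\sum_{q,j}(qj)^{-2}<\infty$. Step~3 has length $\sum_jL_j^2\le12N^2$. Hence cycles $1,\dots,r+1$ have total length $O(4^r)$, with an absolute constant.

In cycle $r$ we get $D=O(N^{2\delta})$, whereas $L\ge N/r^9$. This proves (b), since for $\delta=0$ the number $D$ is constant. Each clock at time $t$ is at least $\lfloor t/\tu\rfloor$, which gives the bound on $N^2$. Cycle $r$ has length at least $4^r$ and cannot end before time $\tl(4^r-1)$, which gives $r\le t$.
\end{IEEEproof}

\begin{lemma}\label{l:avg}
The result of an averaging is always a convex combination of inputs. There are $C_\cG>0$ and $\lambda\in(0,1)$, depending only on $\cG$, such that after $J$ safe slots every result is within $C_\cG\lambda^J\max_i\|\xi_i-\bar\xi\|$ of the mean $\bar\xi$ of the inputs $\xi_i$. An agreement over at least $n-1$ safe slots gives all nodes the same vector, which is one of the inputs.
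\end{lemma}
\begin{IEEEproof}
The two components of a pair are used or dropped together, and a node always retains a positive weight. This proves the first claim.

By Lemma~\ref{l:clock}(a), a safe slot multiplies the pairs by the column-stochastic matrix $P$ with $P_{ij}=1/d_j$ when $i$ is an out-neighbor of $j$. This matrix is primitive. By the Perron--Frobenius theorem, $[P^J]_{ij}$ converges geometrically to some $\pi_i>0$. In particular $[P^J\mathbf 1]_i$ is bounded away from zero. The error at node $i$ is $\sum_j([P^J]_{ij}-\pi_i)(\xi_j-\bar\xi)/[P^J\mathbf 1]_i$, which proves the second claim. The third holds because the diameter is less than $n$.
\end{IEEEproof}

\section{Runs and Dilations}\label{sec:gen}
In this section we suppose that every $f_i$ is $c$-Lipschitz on $\bR^m$. This restriction is removed in Section~\ref{sec:main}. Put
\[
\Gamma=70\kappa c^2 .
\]
For large $r$, every run of Algorithm~\ref{alg:main} has $W^2\le M\le N^2$ and $\rho_0\le\rho\le1/N$. Indeed, $M\ge N^2/r^{10}$ and $W\le2N/r^6$.

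The first theorem says that a run obeys the usual inequality of the subgradient method, with a constant that does not involve the digraph or the delays.

\begin{theo}\label{th:run}
For large $r$, a run of cycle $r$ from a common point $s\in\cB$ returns the same $(p,v)$ to all nodes. For all $u\in\cB$,
\begin{align}
f(p)-f(u)&\le\frac{\|s-u\|^2-\|v-u\|^2}{2\rho M}+\Gamma\rho,\label{e:run}\\
\|p-\xo\|^2&\le\|s-\xo\|^2+2\Gamma\rho^2M.\label{e:fejer}
\end{align}
Every point queried during the run is within distance $\|s-\xo\|+\rho\sqrt{2\Gamma M}+4cW/N$ of $\xo$.
\end{theo}
\begin{IEEEproof}
See Appendix~\ref{app:run}.
\end{IEEEproof}

In particular, all nodes take the same decisions in Steps~1 and~2.

\begin{theo}\label{th:dil}
For large $r$, consider a call of Dilate in cycle $r$ with $\|a-\xo\|\le R+\frac12$, and let $T=r^2M$. If the call aborts, then
\begin{equation}\label{e:abort}
(A/2-\Gamma)\bar\rho\le\Delta(a).
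\end{equation}
Otherwise its output $a^+$ satisfies, for all $u\in\cB$,
\begin{align}
f(a^+)\le{}&\tfrac56f(a)+\tfrac16\Big(f(u)+\sqrt{A/T}\,\|u-a\|\Big)\nonumber\\
&+(\Gamma-A/8)_+\bar\rho+A\rho_0 .\label{e:dil}
\end{align}
In both cases, the output is within $\|a-\xo\|+4r^{-5}$ of $\xo$, and all queries are within $\|a-\xo\|+4r^{-5}+4cW/N$ of $\xo$.
\end{theo}
\begin{IEEEproof}
See Appendix~\ref{app:dil}.
\end{IEEEproof}

Once $A\ge8\Gamma$, the stepsize found by the search has disappeared from \eqref{e:dil}. Its cost is paid for by the descent of the last rejected run. This is why adaptation costs no logarithmic factor in $t$.

\section{Exact Convergence of the AsyRPA}\label{sec:main}
\begin{theo}\label{th:exact}
Under Assumptions~\ref{a1}--\ref{a3}, $\lim_{t\to\infty}\hat x_i(t)=\xo$ for every node $i$. Moreover, for large $t$,
\[
f(\hat x_i(t))-f^\star\le(R+1)^2\,\omega_{\lceil t\rceil}^2\sqrt{C_0\tu/t}.
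\]
\end{theo}
\begin{IEEEproof}
\emph{Reduction to Lipschitz functions.} Let $\tilde f_i$ be the supremum of the tangent affine functions of $f_i$ at points of $\cB$. It is convex and $c$-Lipschitz, is at most $f_i$, and equals $f_i$ on $\cB$. The answers of the oracle on $\cB$ are subgradients of $\tilde f_i$. Since $\cB$ is an open neighborhood of $\xo$, replacing every $f_i$ by $\tilde f_i$ changes neither $f^\star$ nor $\xo$, nor the functions $\Delta$ and $d$ on $\cB$.

We show below that, for large $r$, cycle $r$ on the modified problem queries and outputs only points of $\cB$. A cycle uses no vector from earlier cycles, so it then coincides with cycle $r$ on the true problem. We may therefore use Section~\ref{sec:gen}.

\emph{Confinement.} Let $a_j$ be the point produced by the $j$-th of the first $\omega$ runs, with $a_0=0$, and let $D_j=\|a_j-\xo\|^2$. These runs have $\rho^2M\le2/\omega^3$ and $\rho M\ge N/\omega^2$. By convexity, the $j$-th run starts at squared distance at most $\max\{D_{j-1},R^2\}$ from $\xo$. Induction with \eqref{e:fejer} gives $D_j\le R^2+4\Gamma/\omega^2$.

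The next run increases the distance to $\xo$ by at most $\sqrt{2\Gamma}\,r^{-6}$. The at most $r^4$ calls of Step~2 increase it by at most $4/r$ in total, by Theorem~\ref{th:dil}. By the first claim of Lemma~\ref{l:avg}, each iteration of Step~3 enlarges the convex hull of the $x_i$ by at most $c\alpha_j$, whether or not its slots are safe. Hence
\begin{equation}\label{e:hull}
\|x_i-a\|\le cN^2\sigma\quad\text{throughout Step 3.}
\end{equation}
With the bounds on the queries in Theorems~\ref{th:run} and~\ref{th:dil}, this shows inductively that all anchors, starting points, queries and outputs are within $R+\frac12$ of $\xo$ for large $r$. It also shows that the output of the cycle is within $\sqrt{D_\omega}+o(1)$ of $\xo$.

\emph{Objective error.} Inequality \eqref{e:run} with $u=\xo$ gives
\begin{equation}\label{e:first}
\Delta(a_j)\le\frac{(R+1)^2\omega^2}{2N}+\frac{\Gamma}{\omega N},\qquad 1\le j\le\omega .
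\end{equation}
Now take $u=a$ in \eqref{e:run} and \eqref{e:dil}, and use \eqref{e:hull} and $A\le4r^2$. The rest of the cycle increases $f$ by at most
\[
\Gamma\bar\rho+r^4(\Gamma\bar\rho+4r^2\rho_0)+c^2N^2\sigma=o(1/N).
\]
For large $r$ the output thus has $\Delta\le(R+1)^2\omega^2/N$. Lemma~\ref{l:clock}(c) gives the stated rate.

\emph{The limit.} By \eqref{e:first} and compactness, $\epsilon_r=\max_{1\le j\le\omega}d(a_j)$ tends to $0$. Since $\ip{\xo}{u-\xo}\ge0$ for $u\in\cX^\star$, we have $\ip{\xo}{a_j-\xo}\ge-R\epsilon_r$ for $j\ge1$. The $j$-th run starts at $\xo+(1-\frac1j)(a_{j-1}-\xo)-\frac1j\xo$. Thus \eqref{e:fejer} yields
\[
j^2D_j\le(j-1)^2D_{j-1}+2(j-1)R\epsilon_r+R^2+4\Gamma/\omega .
\]
Summing over $j$ gives $D_\omega\le R\epsilon_r+R^2/\omega+4\Gamma/\omega^2$, which tends to $0$.
\end{IEEEproof}

\begin{theo}\label{th:rate}
Let Assumptions~\ref{a1}--\ref{a4} hold, and put $G=c\sqrt\kappa\,\big(1+\ln(c\sqrt\kappa)\big)$.
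\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\theta\in(0,1)$, then for large $t$ and every node $i$,
\[
f(\hat x_i(t))-f^\star\le C_\theta\Big(\frac{G^2\,\tu}{\mu^{2\theta}\,t}\Big)^{\frac1{2(1-\theta)}},
\]
where $C_\theta$ depends only on $\theta$. In particular, $d(\hat x_i(t))^2=O(t^{-\theta/(1-\theta)})$.
\item If $\theta=1$ and $\delta=0$, then $d(\hat x_i(t))\le e^{-\gamma t}$ for large $t$, where $\gamma>0$ depends only on $\cG,\tl,\tu,\tau,c,\mu$.
\end{enumerate}
\end{theo}

\begin{remark}
Neither the constants nor the time from which the bounds hold depend on the dimension $m$. In part~(a), the digraph and the delays affect only that time. It can be extremely large, and we have not tried to reduce it.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{th:rate}]
We keep the reduction and the confinement from the previous proof, and let $r$ be large. For $\theta<1$ put $\Psi(\beta)=(2\beta/\mu^\theta)^{1/(1-\theta)}$. Then
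\begin{equation}\label{e:psi}
\beta\,d(x)\le\tfrac12\Delta(x)+\Psi(\beta),\qquad x\in\cB,\ \beta>0 .
\end{equation}
Indeed, $\beta d(x)\le\beta(\Delta(x)/\mu)^\theta$. This is at most $\Delta(x)/2$ if $\Delta(x)\ge\Psi(\beta)$, and at most $\Psi(\beta)/2$ otherwise. For $\theta=1$, \eqref{e:psi} holds with $\Psi(\beta)=0$ whenever $\beta\le\mu/2$. This covers all values of $\beta$ used below.

\emph{After Step 1.} By \eqref{e:first}, $d(a_\omega)=O((r^2/N)^\theta)$. Apply \eqref{e:run} to the last run of Step~1, with $u$ the projection of $a_\omega$ onto $\cX^\star$. Its output satisfies
\[
\Delta(a)\le\tfrac12r^{12}d(a_\omega)^2\bar\rho+\Gamma\bar\rho\le2\Gamma\bar\rho .
\]

\emph{The calls with $q\le q^\star$.} Let $q^\star$ be the least integer with $4^{q^\star}>50\Gamma$. It does not depend on $r$, and $2^{q^\star}q^\star\le CG$ for an absolute constant $C$. The call with indices $(q,j)$ has $\sqrt{A/T}\le2^qqj/N$. If it does not abort, we use \eqref{e:dil} with $u$ the projection of $a$, and then \eqref{e:psi}. This gives
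\begin{align}
\Delta(a^+)\le{}&\tfrac{11}{12}\Delta(a)+\tfrac16\Psi(2^qqj/N)\nonumber\\
&+(\Gamma-A/8)_+\bar\rho+A\rho_0 .\label{e:rec}
\end{align}
For $q\le q^\star$ and $j\le r^3$, the terms $\Psi(2^qqj/N)$ and $A\rho_0$ are $o(\bar\rho)$. Hence $\Delta(a^+)\le\frac{11}{12}\Delta(a)+2\Gamma\bar\rho$. An aborted call leaves $a$ unchanged. Thus $\Delta(a)\le24\Gamma\bar\rho$ throughout these calls.

By \eqref{e:abort}, an abort then requires $A\le50\Gamma$. So no call with $q=q^\star$ aborts, and for these calls $(\Gamma-A/8)_+=0$. Unrolling \eqref{e:rec} over $j=r^3,\dots,1$ leaves
\begin{align*}
\Delta(a)\le{}&(\tfrac{11}{12})^{r^3}24\Gamma\bar\rho+12\cdot4^{q^\star}\rho_0\\
&+\tfrac16\sum_{j=1}^{r^3}(\tfrac{11}{12})^{j-1}\Psi(2^{q^\star}q^\star j/N).
\end{align*}

\emph{The calls with $q>q^\star$.} By \eqref{e:dil} with $u=a$, each of them increases $f$ by at most $A\rho_0$. Together they add at most $4r^6\rho_0=4\sigma/N$. The series $\sum_j(11/12)^{j}j^{1/(1-\theta)}$ converges for $\theta<1$. At the end of Step~2 we therefore have
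\begin{equation}\label{e:end2}
\Delta(a)\le\begin{cases}
C'_\theta\big(G/(\mu^\theta N)\big)^{1/(1-\theta)}+\sigma,&\theta<1,\\
\sigma,&\theta=1,
\end{cases}
\end{equation}
with $C'_\theta$ depending only on $\theta$.

\emph{Part (a).} By \eqref{e:hull}, Step~3 adds at most $c^2N^2\sigma$. This term and $\sigma$ decay faster than any power of $N$. Lemma~\ref{l:clock}(c) completes the proof.

\emph{Part (b).} Decreasing $\mu$ if necessary, assume $\mu\le c$. Put $B=2c^2/\mu\ge2c$ and $\epsilon=\mu/4$. Choose an integer $L_\star\ge2B/\mu$ such that all slots of length at least $L_\star$ are safe and $8cC_\cG\lambda^{L_\star}\le\epsilon$. Let $j_\star=\lfloor N^2/L_\star^3\rfloor$, so that $L_j\ge L_\star$ for $j\le j_\star$.

Let $x_i^j$ be the value of $x_i$ before iteration $j$ of Step~3. Put $z^1=a$, and let $z^{j+1}$ be the mean of the inputs of iteration $j$. We claim that, for $j\le j_\star+1$,
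\begin{equation}\label{e:sharp}
\max_i\|x_i^j-z^j\|\le\epsilon\alpha_j,\qquad d(z^j)\le B\alpha_j .
\end{equation}
For $j=1$ this follows from \eqref{e:end2}. Assume it for some $j\le j_\star$.

The inputs of iteration $j$ are within $2(\epsilon+c)\alpha_j\le8c\alpha_{j+1}$ of their mean. Lemma~\ref{l:avg} gives the first inequality for $j+1$.

Let $g$ be the mean of the $\nabla f_i(x_i^j)$, let $u$ be the projection of $z^j$ onto $\cX^\star$, and write $d=d(z^j)$. Then $\ip g{z^j-u}\ge\mu d-2c\epsilon\alpha_j$, and so
\[
\|z^j-\alpha_jg-u\|^2\le d^2-2\mu\alpha_jd+2c^2\alpha_j^2 .
\]
The right side is convex in $d$. At both ends of $[0,B\alpha_j]$ it is at most $(B^2-2c^2)\alpha_j^2\le(B-\mu/2)^2\alpha_j^2$. Since $z^{j+1}$ is within $\epsilon\alpha_j$ of $z^j-\alpha_jg$, we get
\[
d(z^{j+1})\le(B-\mu/4)\alpha_j\le B\alpha_{j+1}.
\]
This proves \eqref{e:sharp}.

For $j_\star/2<j\le j_\star$ we have $L_j\le2L_\star$. Hence $\alpha_{j_\star+1}\le\sigma\exp(-N^2/(16L_\star^4))$. The remaining iterations, safe or not, enlarge the convex hull of the $x_i$ by at most $cN^2\alpha_{j_\star+1}$. As the function $d$ is convex, the output satisfies
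\[
d(\hat x_i)\le(B+\epsilon+cN^2)\alpha_{j_\star+1}\le\exp\big(-N^2/(16L_\star^4)\big).
\]
Lemma~\ref{l:clock}(c) gives the claim with $\gamma=1/(16C_0\tu L_\star^4)$.
\end{IEEEproof}

\section{Lower Bounds}\label{sec:lower}
An algorithm is \emph{linear-span} if every vector that a node queries, sends or outputs lies in the span of the subgradients it has computed and the vectors it has received. Scalars may be exchanged freely. The AsyRPA is of this type, and so is the AsySPA started at the origin. The two instances below adapt classical constructions \cite{nn,as,scaman} to Assumption~\ref{a4} and to growing delays.

\begin{theo}\label{th:lower}
Let $\theta\in(0,1)$, $\mu\in(0,1]$, $\delta\in[0,1)$ and $\tu>0$. Consider two nodes, linked in both directions and activated at the times $\tu,2\tu,\dots$, where a message sent at time $t'$ has delay $(1+t')^\delta$. For every sufficiently large $t$ there are functions and oracles satisfying Assumptions~\ref{a1} and~\ref{a4}, with $R\le1$ and $c=2+2^{1/\theta}/\theta$, on which every linear-span algorithm has, at both nodes,
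\[
\Delta(\hat x_i(t))\ge c_{\theta,\delta}\Big(\mu^\theta\min\big\{\sqrt{t/\tu},\,t^{1-\delta}\big\}\Big)^{-\frac1{1-\theta}} .
\]
Here $c_{\theta,\delta}>0$ depends only on $\theta$ and $\delta$.
\end{theo}
\begin{IEEEproof}
Let $\nu=1/\theta$, $m=2S$ and $\xo=Rm^{-1/2}\mathbf 1$, with $S$ and $R$ chosen below. We use $2$-Lipschitz convex functions $\varphi_1,\varphi_2\ge0$ that vanish at $\xo$ and satisfy
\[
\tfrac12\big(\varphi_1(x)+\varphi_2(x)\big)\ge\|x-\xo\|/\Lambda
\]
for a number $\Lambda$. Define $R$ by $\mu(6R)^{\nu-1}=1/\Lambda$, so that $R\le1$ when $\Lambda$ is large. Put
\[
f_i(x)=\varphi_i(x)+\mu2^\nu(\|x\|-2R)_+^\nu .
\]
Then $\cX^\star=\{\xo\}$, $f^\star=0$, and the subgradients on $\cB$ have norm at most $c$. If $d(x)\le6R$, then $f(x)\ge d(x)/\Lambda\ge\mu d(x)^\nu$. If $d(x)\ge6R$, then $\|x\|-2R\ge d(x)/2$, and again $f(x)\ge\mu d(x)^\nu$. So Assumption~\ref{a4} holds.

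The gradient of the added term is parallel to $x$, so it creates no new nonzero coordinate. If only the first $S$ coordinates can become nonzero by time $t$, then $d(\hat x_i(t))\ge R/\sqrt2$. It follows that
\[
\Delta(\hat x_i(t))\ge(6\sqrt2)^{-\nu}(\mu^\theta\Lambda)^{-1/(1-\theta)} .
\]
It remains to give instances with $\Lambda=O(\sqrt{t/\tu})$ and with $\Lambda=O(t^{1-\delta})$.

\emph{Computation.} Take $\varphi_1=\varphi_2=\|x-\xo\|_\infty$ and $\Lambda=\sqrt m$. Let the oracle use the least maximizing index. If $x$ is supported on the first $j$ coordinates, this index is at most $j+1$. There are at most $2t/\tu$ oracle calls by time $t$, so $S=\lceil2t/\tu\rceil$ suffices.

\emph{Communication.} Put $b_1=x_1-Rm^{-1/2}$ and $b_j=x_j-x_{j-1}$ for $2\le j\le m$. Let $\varphi_1$ be the Euclidean norm of the $b_j$ with $j$ odd, and $\varphi_2$ that of the $b_j$ with $j$ even. Use the subgradient $0$ where the norm vanishes. Since $\|x-\xo\|\le m\|b\|$, we may take $\Lambda=2m$.

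Coordinate $j+1$ can first be created only by the node that owns $b_{j+1}$, at a query with $x_j\ne0$. Coordinate $j$ is first created by the other node. So each new coordinate needs one more transmission, sent after the previous one has arrived. The integral of $(1+t')^{-\delta}$ over the duration of a transmission is at least $1/2$. Hence $S=1+\lceil2(1+t)^{1-\delta}/(1-\delta)\rceil$ suffices.
\end{IEEEproof}

For $\delta<1/2$, Theorem~\ref{th:lower} matches Theorem~\ref{th:rate}(a) in its dependence on $t$, $\tu$ and $\mu$, for fixed $c$ and $\kappa$. For $\delta>1/2$, it shows that no linear-span algorithm attains that rate uniformly over the class.

\section{Conclusions}
In the asynchronous model of \cite{zy}, exact convergence requires neither bounded subgradients nor bounded delays. The optimal rate under an unknown H\"older error bound is attainable with a leading constant that does not involve the digraph or the delays. The results are asymptotic and theoretical, and we make no claim about practical speed. We leave open the boundary case $\delta=1/2$, the best dependence on $\kappa$ and $c$, and whether the arbitrarily slow factor $\omega^2$ in Theorem~\ref{th:exact} can be removed.

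\appendices
\section{Proof of Theorem \ref{th:run}}\label{app:run}
We first bound the error of Local, then analyze the run in terms of exact means, and finally account for the last averaging. By Lemma~\ref{l:clock}(b), all slots of the run are safe.

\textbf{Step 1: Local returns an approximate subgradient.}
Suppose that Local$(y,\eta)$ makes $J$ oracle calls and returns $h$. All $g_j$, and hence $h$, have norm at most $c$. We claim that, with $z=y-\eta h$ and for all $u$,
\begin{equation}\label{e:local}
f_i(z)-f_i(u)\le\ip h{z-u}+32\eta c^2/J .
\end{equation}
Let $f_i^*$ be the convex conjugate of $f_i$, and define
\begin{align*}
P(g)&=f_i(y-\eta g)+\tfrac\eta2\|g\|^2,\\
Q(g)&=\ip gy-f_i^*(g)-\tfrac\eta2\|g\|^2 .
\end{align*}
By the Fenchel--Young inequality, $Q(g')\le P(g)$ for all $g,g'$. The gap
\[
\varepsilon(g)=P(g)-Q(g)=f_i(y-\eta g)+f_i^*(g)-\ip g{y-\eta g}
\]
is convex in $g$. Claim \eqref{e:local} is equivalent to $\varepsilon(h)\le32\eta c^2/J$.

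Put $\varepsilon_j=\varepsilon(g_j)$ and $\phi_j=\sup Q-Q(g_j)\in[0,\varepsilon_j]$. Let $\beta=4/(j+3)$, $z_j=y-\eta g_j$ and $g=\nabla f_i(z_j)$. For the analysis, extend the recursion to $g_{J+1}$. Convexity of $f_i^*$ and the identity $f_i^*(g)=\ip g{z_j}-f_i(z_j)$ give
\[
Q(g_{j+1})\ge Q(g_j)+\beta\varepsilon_j-\tfrac12\beta^2\eta\|g-g_j\|^2 .
\]
Now use $\varepsilon_j\ge(\varepsilon_j+\phi_j)/2$ and $\|g-g_j\|\le2c$, and multiply by $(j+2)(j+3)$. This yields
\begin{multline*}
(j+2)(j+3)\phi_{j+1}\\
\le(j+1)(j+2)\phi_j-2(j+2)\varepsilon_j+32\eta c^2 .
\end{multline*}
Since $g_1$ is a subgradient at $y$, we have $\phi_1\le\varepsilon_1\le2\eta c^2$. Summing over $j\le J$ gives $2\sum_j(j+2)\varepsilon_j\le(12+32J)\eta c^2$. As $2\sum_j(j+2)=J(J+5)$, convexity of $\varepsilon$ proves the claim.

\textbf{Step 2: The inequality for the exact means.}
Define
\begin{gather*}
v_e=s-\eta\bar H^e,\qquad k_i^e=h_i^e-\bar h^e,\\
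u_i^e=v_e-\eta(k_i^e-k_i^{e-1}).
\end{gather*}
All inputs of the averagings have norm at most $2cN^2$. By Lemma~\ref{l:avg}, each averaging error is at most $\zeta=4cN^2C_\cG\lambda^{r^3}$. Note that $N\zeta/\rho_0\to0$, and that $\eta\le\rho W$.

If $\xi_i$ were exact, the point $z$ of \eqref{e:local} in round $e$ would be
\[
s-\eta(\bar H^{e-1}+\bar h^{e-1}-h_i^{e-1})-\eta h_i^e=u_i^e .
\]
So the true point $z$ is within $\eta\zeta$ of $u_i^e$. Replacing $z$ by $u_i^e$ costs at most $2c\eta\zeta$. Lemma~\ref{l:clock}(a) gives $J\ge W/(2\kappa)$. Hence, for large $r$,
\[
f_i(u_i^e)-f_i(u)\le\ip{h_i^e}{u_i^e-u}+65\kappa c^2\rho .
\]
Since $\sum_ik_i^e=0$, the mean over $i$ of the inner products equals
\[
\ip{\bar h^e}{v_e-u}-\frac\eta n\sum_i\ip{k_i^e}{k_i^e-k_i^{e-1}} .
\]
As $\eta\bar h^e=v_{e-1}-v_e$, this is at most
\[
\frac{\|v_{e-1}-u\|^2-\|v_e-u\|^2}{2\eta}+\frac\eta{2n}\sum_i\big(\|k_i^{e-1}\|^2-\|k_i^e\|^2\big).
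\]

Fix $F\le E$ and put $p_F=\frac1F\sum_{e=1}^Fv_e$. The mean of $u_i^1,\dots,u_i^F$ is $p_F-\eta k_i^F/F$. Therefore
\[
\sum_{e=1}^Ff_i(u_i^e)\ge Ff_i(p_F)-\eta c\|k_i^F\| .
\]
Sum over $e\le F$, and use $k_i^0=0$ and $c\|k\|-\frac12\|k\|^2\le\frac12c^2$. Since $M\ge W^2$, we also have $E\ge W$ and $\eta\le\rho E$. We obtain, for all $u$,
\begin{multline}\label{e:exact}
F\big(f(p_F)-f(u)\big)\\
\le\frac{\|s-u\|^2-\|v_F-u\|^2}{2\eta}+66\kappa c^2\rho E .
\end{multline}

Recall that $\eta E=\rho M$. With $F=E$, \eqref{e:exact} is \eqref{e:run} for $(p_E,v_E)$, with $66\kappa c^2$ in place of $\Gamma$. With $u=\xo$ it gives
\[
\|v_F-\xo\|^2\le\|s-\xo\|^2+132\kappa c^2\rho^2M
\]
for all $F$. By convexity, $p_E$ obeys the same bound. Every query of round $e$ is within $\eta(3c+\zeta)\le4cW/N$ of $v_{e-1}$. This proves the assertion on the queries.

\textbf{Step 3: The computed outputs.}
By Lemma~\ref{l:avg}, all nodes return the same $(p,v)$, and both $\|p-p_E\|$ and $\|v-v_E\|$ are at most $\eta\zeta$. For $u\in\cB$, the distances from $p_E$ and $v_E$ to $u$ are at most $2R+2+cN$. Also $\eta\le\min\{1,\rho M\}$. Passing from $(p_E,v_E)$ to $(p,v)$ thus costs $O(N\zeta)$ in \eqref{e:run} and $O(\rho MN\zeta)$ in \eqref{e:fejer}. For large $r$ these terms are at most $\rho$ and $\rho^2M$, respectively. The choice $\Gamma=70\kappa c^2$ absorbs both.\hfill$\blacksquare$

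\section{Proof of Theorem \ref{th:dil}}\label{app:dil}
\textbf{Step 1: Location of the runs.}
Only accepted runs change $w$, so $\|w\|^2\le Ar^2M=AT$ at all times. As $A\le4r^2$ and $T\le2N^2$, every run starts within $\bar\rho\sqrt{AT}\le3r^{-5}$ of $a$. In particular it starts in $\cB$, and Theorem~\ref{th:run} applies. For large $r$, $\bar\rho\sqrt{2\Gamma M}\le r^{-5}$. The bounds on the output and on the queries follow. Since $\bar\rho=2^{r^2}\rho_0$, the reserved $2r^2$ runs suffice.

\textbf{Step 2: Rejected runs descend.}
Substituting $s=a+\rho w$ and $v=a+\rho w'$ in \eqref{e:run} gives
\begin{align}
f(p)-f(u)\le{}&\frac{\ip{u-a}{w'-w}}M\nonumber\\
&+\frac{\rho}{2M}\big(\|w\|^2-\|w'\|^2\big)+\Gamma\rho .\label{e:w}
\end{align}
For a rejected run, the choice $u=a$ yields
\begin{equation}\label{e:rej}
f(p)\le f(a)+(\Gamma-A/2)\rho .
\end{equation}
With $\rho=\bar\rho$ and $f(p)\ge f^\star$, this proves \eqref{e:abort}.

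\textbf{Step 3: Accepted runs telescope.}
Suppose that the call does not abort, and put $J=r^2$. Let $\rho_1\le\dots\le\rho_J$ be the stepsizes of the accepted runs. Let $w_0=0,w_1,\dots,w_J$ be the successive values of $w$. Summation by parts gives
\begin{align*}
\sum_{j=1}^J\rho_j\big(\|w_{j-1}\|^2-\|w_j\|^2\big)&\le\sum_{j=1}^{J-1}(\rho_{j+1}-\rho_j)\|w_j\|^2\\
&\le\rho_JAT .
\end{align*}
Average \eqref{e:w} over the accepted runs, and use convexity, $JM=T$ and $\|w_J\|\le\sqrt{AT}$. This gives
\begin{equation}\label{e:acc}
f(z)\le f(u)+\sqrt{A/T}\,\|u-a\|+(A/2+\Gamma)\rho_J .
\end{equation}

\textbf{Step 4: The stepsize cancels.}
By convexity, $f(a^+)\le\frac16f(z)+\frac56f(p^-)$. If some run was rejected, the last such run had stepsize $\rho_J/2$. The terms of \eqref{e:rej} and \eqref{e:acc} that contain the stepsize then contribute
\begin{align*}
\tfrac16(\tfrac A2+\Gamma)\rho_J+\tfrac5{12}(\Gamma-\tfrac A2)\rho_J&=(\tfrac7{12}\Gamma-\tfrac A8)\rho_J\\
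&\le(\Gamma-\tfrac A8)_+\bar\rho .
\end{align*}
If no run was rejected, then $p^-=a$ and $\rho_J=\rho_0$. The contribution is then $\frac16(\frac A2+\Gamma)\rho_0\le(\Gamma-\frac A8)_+\bar\rho+A\rho_0$. In both cases \eqref{e:dil} holds.\hfill$\blacksquare$

\end{document}
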